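# Maximum-Cardinality Hamming Embeddings of High-Dimensional Combinatorial Spaces via Zipf Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many inputs with $d$ categorical variables can be told apart by their Hamming distances to a dictionary of $m$ structures. This cardinality drives the regret analysis of the Bayesian optimization method BODi. We determine the logarithm of its maximum over all dictionaries up to a factor $1+o(1)$ as $d\to\infty$, uniformly in $m\ge2$ and in the numbers of categories, which may differ between variables. For example, if $m$ is proportional to $d$ and every variable has $d$ categories, the maximum is $d^{(m/2)(1-e^{-2d/m}+o(1))}$. A random dictionary whose entries follow Zipf's law attains the optimal exponent in every regime. Conversely, when $m$ is proportional to $d$ and the variables share a polynomially large alphabet, any optimal i.i.d. design follows Zipf's law, up to factors $d^{o(1)}$, over an explicit range of ranks. We also compute the exponent of BODi's randomized dictionaries for a common alphabet and $m\le d\log d$. In the example above, they distinguish only $d^{o(m)}$ inputs.

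## 1 INTRODUCTION

Many black-box optimization problems have a large number of binary and categorical parameters. Deshwal et al. (2023) model such problems by fixing a *dictionary* of $m$ inputs and representing every other input by its $m$ Hamming distances to them. Their method, BODi, fits a Gaussian process (GP) to this representation.

The model cannot distinguish inputs with the same representation. The number of distinct representations, or *cardinality*, therefore measures how much of the search space survives. It is also the quantity through which the regret bound for BODi is proved. That proof uses an upper bound of order $m\log d$ on the log-cardinality, and the dictionary designs are motivated by keeping the cardinality large. This leaves two questions: how far can the upper bound be lowered, and how far can the designs be improved?

We answer both to first order in the exponent. The answer rests on a trade-off that appears only with many categories. A variable carries more information if it uses more categories, but each category then occurs in fewer dictionary elements and moves the embedding less. In general, the best dictionary lets different variables resolve this trade-off at different scales.

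Our contributions are the following, all asymptotic as $d\to\infty$:

1. An upper bound on the log-cardinality of every dictionary of size $m\ge2$, for arbitrary numbers of categories, given by a short recursion.
2. A randomized construction based on Zipf's law that matches this bound up to a factor $1+o(1)$.
3. A converse showing that Zipf-like frequencies are necessary over a range of ranks, when $m$ is proportional to $d$ and the alphabet is common and polynomially large.
4. The exponent of the naïve and diverse random dictionaries of Deshwal et al., for a common alphabet and $m\le d\log d$.

## 2 BACKGROUND

**Combinatorial spaces.** The search space is $\mathcal Z=[\tau_1]\times\dots\times[\tau_d]$, with variables ordered so that $\tau_1\ge\dots\ge\tau_d\ge2$. We write $\log$ for the base-two logarithm. Asymptotic notation refers to $d\to\infty$ and is uniform in all parameters not declared fixed. "With high probability" means with probability $1-o(1)$.

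**Dictionary embeddings.** A dictionary $\mathbf A=(a_{ij})$ has $m$ rows $\mathbf a_i\in\mathcal Z$. The $i$th coordinate of $\phi_{\mathbf A}(\mathbf z)$ is the Hamming distance from $\mathbf z$ to $\mathbf a_i$, and $\mathcal S_{\mathbf A}=\phi_{\mathbf A}(\mathcal Z)$. Let $\mathbf v_{j,c}\in\{0,1\}^m$ indicate the rows in which variable $j$ takes category $c$. Then
$$\phi_{\mathbf A}(\mathbf z)=d\mathbf 1-\sum_{j=1}^d\mathbf v_{j,z_j}.$$
The *weight* of a category is the number of ones in its vector, and its *frequency* is its weight divided by $m$. For each variable the weights sum to $m$.

**Problem definition.** Given $m\ge2$ and $\tau_1,\dots,\tau_d$, we seek $\max_{\mathbf A}\log|\mathcal S_{\mathbf A}|$ and dictionaries that attain it.

**GP bandits.** Suppose the objective is drawn from a zero-mean, unit-variance GP on a finite set $\mathcal S$ and observed with Gaussian noise of fixed variance $\sigma^2>0$. Let $\gamma_T$ be the maximum information gain in $T$ steps. With probability $1-\delta$, the upper confidence bound (UCB) algorithm has cumulative regret $O\big(\sqrt{T\gamma_T\log(|\mathcal S|T/\delta)}\big)$ (Srinivas et al., 2010, Theorem 1).

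## 3 RELATED WORK

**Cardinality of dictionary embeddings.** The bound $|\mathcal S_{\mathbf A}|\le(d+1)^m$ is immediate. Proposition 3 of Deshwal et al. (2023) refines it for binary spaces using the coherence of pairs of rows, and gives roughly $(d/2)^m$ for incoherent dictionaries.

That proposition needs care, because it applies the largest coherence to every pair. Split the variables into three equal blocks, and take as rows two zero vectors and the indicators of two blocks. The cardinality is $(d/3+1)^3$, while the stated bound is $(d+1)^2$. Their regret theorem needs only $(d+1)^m$ and is unaffected. We do not use the proposition.

**Coin weighing and Mastermind.** The least $m$ for which $\phi_{\mathbf A}$ can be injective is the metric dimension of a Hamming graph. For a fixed common number $q$ of categories it is $(2+o(1))d\log q/\log d$. This is due to Erdős and Rényi (1963), Lindström (1964), and Cantor and Mills (1966) for $q=2$, and to Jiang and Polyanskii (2019) in general. For fixed $q$ and $m$ of order $d/\log d$, their constructions already attain our bound. Chvátal (1983) and Doerr et al. (2016) find the order of the metric dimension for growing $q\le d$. These works concern injectivity, whereas we measure the image at every $m$. Our Lemma 8 adapts the union bound of Erdős–Rényi and Chvátal to variables at many scales.

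**Multiple-access coding.** The variables can be viewed as users of an adder channel, as in Chang and Wolf (1981). Our recursion is analogous to successive decoding with unequal powers, such as the exponential power allocation of Joseph and Barron (2014). The difference is that here a user's power is limited by the size of its codebook.

## 4 ZIPF DICTIONARIES

The answer to our problem is the following quantity $F$. Set $R_0=\log\max\{m,\,d^2/m\}$, and for $j=1,\dots,d$ define
$$x_j=\min\{\log\tau_j,\ R_{j-1}\},\qquad R_j=R_{j-1}-\frac{2x_j}{m}.\tag{1}$$
Then
$$F=\sum_{j=1}^d x_j=\frac m2\,(R_0-R_d).$$
Note that $R_0\ge\log d$ and $R_0\ge R_1\ge\dots\ge R_d\ge0$. Also $F\ge\min\{d,\frac m2(R_0-1)\}$, since either every $x_j\ge1$ or $R_d<1$.

Informally, variable $j$ contributes $x_j$ bits. A variable that spreads evenly over $2^x$ categories gives each of them weight at most $m2^{-x}$. Vectors this light can jointly produce only about $\frac m2(R_0-x)$ bits. Once that many bits are used, the remaining variables must switch to fewer and heavier categories.

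This suggests a dictionary in which every variable offers every scale: for each $k$, it should have $k$ categories of frequency nearly $1/k$. Zipf's law does this with a logarithmic loss.

> **Algorithm 1: Zipf dictionary of size $m$**
>
> 1. For each variable $j$, set $H_j=\sum_{c=1}^{\min\{\tau_j,m\}}1/c$.
> 2. Draw all entries independently, with $\Pr(a_{ij}=c)=1/(cH_j)$ for $1\le c\le\min\{\tau_j,m\}$.
> 3. Return $\mathbf A=(a_{ij})$.

**Existing randomized designs.** Let all $\tau_j$ equal $q$. The *naïve random* dictionary has independent uniform entries. In the *diverse random* dictionary, each row independently draws $\theta$ uniformly from the probability simplex on $[q]$ and then draws its entries independently from $\theta$. If the coordinates of $\theta$ are reshuffled for each variable, as the categorical pseudo-code of Deshwal et al. can also be read, the result is the naïve dictionary. We cover both readings.

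## 5 THEORETICAL ANALYSIS

We first bound every dictionary and then show that the bound is attained.

**Theorem 1 (Upper Bound).** *Every dictionary with $m\ge2$ rows satisfies $\log|\mathcal S_{\mathbf A}|\le(1+o(1))F$.*

*Proof.* See Appendix A.

**Theorem 2 (Matching Construction).** *For $m\ge2$, the Zipf dictionary satisfies $\log|\mathcal S_{\mathbf A}|\ge(1-o(1))F$ with high probability.*

*Proof.* See Appendix B.

For a common alphabet, the recursion has closed forms.

**Corollary 3 (Common Alphabet).** *Let all $\tau_j=q$, and let $M=\max_{\mathbf A}\log|\mathcal S_{\mathbf A}|$.*

*(a) If $2\le m=o(d)$, then $M\sim\min\{d\log q,\ m\log(d/\sqrt m)\}$.*

*(b) Fix $\kappa,\beta>0$. Let $m\sim\kappa d$, $q=d^{\beta+o(1)}$ and $b=\min\{\beta,1\}$. If $\kappa(1-b)\ge2b$, then $M\sim d\log q$. Otherwise*
$$M\sim\frac m2\,(1-\alpha_0)\log d,\qquad\text{where }\ \alpha_0=b\,e^{1/b-1-2/\kappa}<b.$$

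*(c) If $m/d\to\infty$, then $M\sim d\log\min\{q,m\}$.*

*Proof.* We evaluate $F$. In (a), the minimum is clearly an upper bound. Fix $\varepsilon>0$. If $R_d\le\varepsilon R_0$, then $F\ge(1-\varepsilon)m\log(d/\sqrt m)$. Otherwise every $x_j\ge\min\{\log q,\varepsilon R_0\}$. Since $d\varepsilon R_0>mR_0/2\ge F$ for large $d$, this forces $x_j=\log q$ for all $j$.

In (b), the recursion for $R_j/\log d$ is an Euler scheme converging uniformly on $[0,1]$ to the solution of
$$r'=-(2/\kappa)\min\{b,r\},\qquad r(0)=1.$$
The solution is linear until it reaches $b$ at time $\kappa(1-b)/(2b)$, and exponential afterwards. If that time is less than $1$, then $r(1)=\alpha_0$.

In (c), $R_0=\log m$ and $R_d\ge(1-2d/m)R_0$. ∎

Thus the exponent $m\log d$ is sharp for $m=d^{o(1)}$, and is too large by a factor of at least $2-o(1)$ for $m=\Theta(d)$. In regime (b), the frequencies used by Algorithm 1 are also forced.

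**Theorem 4 (Necessity of Zipf's Law).** *Assume the setting of Corollary 3(b) with $\kappa(1-b)<2b$, and fix $\alpha\in(\alpha_0,b)$.*

*(a) For each fixed $\alpha'\in(\alpha,b)$ there is $\eta>0$ with the following property for large $d$. If $\log|\mathcal S_{\mathbf A}|\ge(1-\eta)F$, then at least $\eta d$ variables each have at least $d^\alpha$ categories of frequency at least $d^{-\alpha'}$.*

*(b) Let the entries be i.i.d. from a law $\pi(1)\ge\pi(2)\ge\cdots$, which may depend on $d$. If $\log|\mathcal S_{\mathbf A}|\ge(1-o(1))F$ with high probability, then $\pi(\lceil d^\alpha\rceil)=d^{-\alpha+o(1)}$.*

*Proof.* See Appendix C.

The existing designs place almost all their mass at a single scale, and we can quantify the cost.

**Theorem 5 (Existing Designs).** *Let all $\tau_j=q\ge2$ and $2\le m\le d\log d$. For both the naïve and the diverse random dictionary, with high probability,*
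$$\log|\mathcal S_{\mathbf A}|=\min\Big\{d\log q,\ \ m\log\frac{d}{\sqrt{m\min\{q,m\}}}\Big\}+O(m\log\log d).$$

*Proof.* See Appendix D.

On binary spaces with $m=O(d/\log d)$, both designs are optimal to first order. With many categories they are not. The table gives the limit of $\log|\mathcal S_{\mathbf A}|/(d\log d)$ when $m=d$, rounded to three decimals. The bound $(d+1)^m$ corresponds to the value $1$.

| Categories $q$ | $d^{1/3}$ | $d^{1/2}$ | $d^{3/4}$ | $d$ |
|---|---|---|---|---|
| Naïve or diverse random | 0.333 | 0.250 | 0.125 | 0 |
| Zipf (optimal) | 0.333 | 0.408 | 0.429 | 0.432 |

Finally, a standard Gaussian argument carries these results over to regret.

**Corollary 6 (Regret).** *Let the objective be a zero-mean GP with a unit-variance Matérn kernel on $\mathcal S_{\mathbf A}$, and fix the noise variance.*

*(a) For every dictionary, UCB has cumulative regret $O\big(\sqrt{T\gamma_T(F+\log(T/\delta))}\big)$ with probability $1-\delta$.*

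*(b) With high probability over the Zipf dictionary, for all sufficiently short lengthscales (depending on $\mathbf A$) and all $T\le2^{F/5}$, every algorithm has expected cumulative regret $\Omega(\sqrt{T\gamma_TF})$.*

*Proof.* See Appendix E.

For $m\le d/\log d$ we have $F=\Theta(m\log d)$. In this range, the factor $\sqrt{m\log d}$ behind BODi's regret bound cannot be reduced in order by any bound that holds for all dictionaries, lengthscales and horizons.

## 6 DISCUSSION

We determined the maximum log-cardinality of a dictionary embedding to first order and showed that one simple random design attains it on every product space. For binary spaces, the naïve and diverse designs have the same exponent. First-order cardinality therefore does not explain the difference in their reported performance.

The results have limits. They are asymptotic, and the error terms decay slowly. They concern the size of the image and do not decide injectivity. The regret lower bound uses short lengthscales and does not rule out better bounds for smoother priors. We ran no experiments, and a larger image need not give a better surrogate model. Whether Zipf dictionaries help optimization on problems with many categories remains an empirical question.

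# Supplementary Materials

Below, $C$ denotes an absolute constant that may change between occurrences. We use two standard facts:

- The Euclidean unit ball $B\subset\mathbb R^m$ has volume at most $(C/\sqrt m)^m$.
- A sum $X$ of independent Bernoulli variables satisfies the Chernoff bound $\Pr(X\ge u)\le2^{-u}$ for $u\ge6\,\mathbb EX$.

## A Upper Bound on the Cardinality

We begin by counting sums of light vectors.

**Lemma 7.** *Let $n\le d$. Let each of $V_1,\dots,V_n\subset\{0,1\}^m$ consist of at most $m+1$ vectors of weight at most $w$. Then*
$$|V_1+\dots+V_n|\le C^m\Big(1+\frac{d\sqrt{w\ln(m+1)}}{m}\Big)^m.$$

*Proof.* The count is at most the volume of $K=\operatorname{conv}(V_1+\dots+V_n)+[-\frac12,\frac12]^m$. For a standard Gaussian vector $\xi$, the usual bound on a maximum of Gaussians gives
$$\mathbb E\max_{\mathbf y\in K}\langle\xi,\mathbf y\rangle\le d\sqrt{2w\ln(m+1)}+m/2.$$
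Urysohn's inequality (Pisier, 1989, Chapter 1) says that the left side is at least $(\operatorname{vol}K/\operatorname{vol}B)^{1/m}\,\mathbb E\|\xi\|$. Since $\mathbb E\|\xi\|\ge\sqrt m/C$, the claim follows. ∎

**Proof of Theorem 1.** For each variable keep at most one category of weight zero. This leaves at most $m+1$ categories and does not change the image. Rank them by nonincreasing weight, so that the category of rank $k$ has weight at most $m/k$.

Put $\lambda=\sqrt{R_0}$, and call variable $j$ *large* if $\log\tau_j>\lambda$. We first show
$$\log|\mathcal S_{\mathbf A}|\le F+O(m\lambda\log R_0).\tag{2}$$

*Case 1: more than $m\lambda$ variables are large.* Then $R_d\le\lambda$. Otherwise each large variable would have $x_j>\lambda$, giving $F>mR_0$. Hence $F\ge\frac m2(R_0-\lambda)$. Lemma 7 with $w=m$ gives $\log|\mathcal S_{\mathbf A}|\le\frac m2R_0+O(m\log R_0)$, which proves (2).

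*Case 2: at most $m\lambda$ variables are large.* Partition the inputs into *cells* by fixing $y_j=\lfloor\log\operatorname{rank}(z_j)\rfloor$ for every large variable. There are at most $(R_0+2)^{m\lambda}$ cells. For the other variables set $y_j=\log\tau_j$.

Within a cell, variable $j$ has at most $2^{y_j}$ choices, each of weight at most $2^{\lambda-y_j}m$. Also $y_j\le\min\{\log\tau_j,R_0+1\}$. Now sort the $y_j$ in nonincreasing order. The inequality $y_j\le\log\tau_j$ survives because the $\tau_j$ are sorted too. Set $y_0=R_0$.

For $t\ge1$, apply Lemma 7 to the $t$ variables with the largest $y$-values, and count the choices of the others directly. Here $w=2^{\lambda-y_t}m$, so $d^2w/m^2\le2^{\lambda+R_0-y_t}$. We obtain
$$\log|\phi_{\mathbf A}(\text{cell})|\le\frac m2(R_0-y_t)+\sum_{j>t}y_j+O(m\lambda)\qquad(0\le t\le d),\tag{3}$$
where the case $t=0$ is direct counting.

Let $t$ be the last index with $y_t>x_t$, or $0$ if there is none. If $t\ge1$, then $x_t<\log\tau_t$, so $y_t>x_t=R_{t-1}\ge R_t$. In either case $\frac m2(R_0-y_t)\le\sum_{j\le t}x_j$. Moreover $y_j\le x_j$ for $j>t$. So (3) is at most $F+O(m\lambda)$, and summing over cells proves (2).

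It remains to make the error multiplicative. Let $\varepsilon=R_0^{-1/4}$. If $F\ge\varepsilon mR_0/2$, the error in (2) is $o(F)$. Otherwise every $R_j\ge(1-\varepsilon)R_0$, and direct counting gives
$$\log|\mathcal S_{\mathbf A}|\le\sum_j\min\{\log\tau_j,R_0+1\}\le\frac{1+1/R_0}{1-\varepsilon}\,F.\qquad∎$$

## B Lower Bounds for Random Dictionaries

We use a form of the Kolmogorov–Rogozin inequality. If $Y_j\in\{-1,0,1\}$ are independent and $Y_j$ takes each of $\pm1$ with probability at least $p_j$, then
$$\Pr\Big(\sum_jY_j=0\Big)\le\Big(1+\sum_jp_j\Big)^{-1/2}.\tag{4}$$
Indeed, $|\mathbb Ee^{i\omega Y_j}|\le1-2p_j+2p_j|\cos\omega|\le e^{-p_j\sin^2\omega}$. With $P=\sum_jp_j$, Fourier inversion bounds the probability by $\frac1{2\pi}\int_0^{2\pi}(1+P\sin^2\omega)^{-1}d\omega=(1+P)^{-1/2}$.

We apply (4) to $Y_j=\mathbf 1[a_{ij}=z_j]-\mathbf 1[a_{ij}=z'_j]$ over the coordinates where $\mathbf z$ and $\mathbf z'$ differ. The sum vanishes exactly when row $i$ is equidistant from the two inputs.

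The next lemma handles large dictionaries.

**Lemma 8.** *Let $d\le m^2$, $L\ge1$ and $k_1\ge\dots\ge k_n\ge2$, with $k_j\le\tau_j$. Put $\mathcal B=\prod_{j\le n}[k_j]\times\{1\}^{d-n}$. Suppose the rows are independent, and that each is equidistant from two points of $\mathcal B$ differing exactly on $J$ with probability at most $\big(1+\sum_{j\in J}1/(Lk_j)\big)^{-1/2}$. If*
$$\sum_{j\le t}\log k_j\le\frac m2\log\frac{m}{k_tL\log^3m}\qquad(1\le t\le n),\tag{5}$$
*then $|\mathcal S_{\mathbf A}|\ge|\mathcal B|/2$ with high probability.*

*Proof.* Fix $\mathbf z\in\mathcal B$ and let $s=\lceil m/\log^2m\rceil$. We bound the expected number of other points of $\mathcal B$ with the same image. Taking $t=1$ in (5) gives $k_1L\le m/\log^3m$.

For $1\le u<s$, at most $(dk_1)^u\le m^{3u}$ points lie at Hamming distance $u$ from $\mathbf z$. Each has the same image with probability at most
$$\big(1+u\log^3m/m\big)^{-m/2}\le2^{-\min\{m,\,u\log^3m\}/2}\le2^{-(u\log^2m)/2}.$$
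These points contribute $o(1)$ in total.

If $|J|\ge s$, let $t$ be the $s$th largest element of $J$. For given $t$ there are at most $m^{3s}\prod_{j\le t}k_j$ such points, and $\sum_{j\in J}1/k_j\ge s/k_t$. By (5), their expected contribution is at most
$$m^{3s}\Big(\prod_{j\le t}k_j\Big)\Big(\frac{k_tL\log^2m}{m}\Big)^{m/2}\le m^{3s}(\log m)^{-m/2}.$$
Since $m^{3s}=2^{o(m)}$, the sum over $t\le m^2$ is $o(1)$.

The expected fraction of $\mathcal B$ involved in a collision is therefore $o(1)$. Markov's inequality finishes the proof. ∎

For small dictionaries, two categories per variable suffice.

**Lemma 9.** *Let $m\le d/\log^5d$, $p\in[1/m,1]$ and $L=\log^3d$. Suppose the entries are independent, and each takes each of the categories $1$ and $2$ with probability in $[p/L,\,pL]$. Then with high probability*
$$\log|\mathcal S_{\mathbf A}|\ge m\log\big(d\sqrt{p/m}\big)-O(m\log\log d).$$

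*Proof.* Put $n=\lfloor d/2\rfloor$ and $\mathbf u_j=\mathbf v_{j,1}-\mathbf v_{j,2}$. It suffices to count subset sums of $\mathbf u_1,\dots,\mathbf u_{2n}$. By the Chernoff bound, with high probability every $\|\mathbf u_j\|^2\le w:=12pLm$. Let $\rho=\sqrt{nw}$. The first $n$ vectors will give many sums inside a ball of radius $\rho$, and the last $n$ will give many sums more than $2\rho$ apart.

*Sums inside a ball.* Let $X$ be the sum of a uniformly random subset of $\mathbf u_1,\dots,\mathbf u_n$. Given $\mathbf A$, let $\chi$ be the probability that two independent copies of $X$ agree. Two random subsets differ in at least $n/4$ places, except with probability at most $e^{-n/8}$. By (4),
$$\mathbb E\chi\le e^{-n/8}+(4L/pn)^{m/2}\le2(4L/pn)^{m/2}.$$
So with high probability $\chi\le2(\log d)(4L/pn)^{m/2}$.

Given $\mathbf A$, we have $\mathbb E\|X-\mathbb EX\|^2\le\rho^2/4$. Thus $X$ lies within $\rho$ of its mean with probability at least $3/4$. By Cauchy–Schwarz, the set $T_1$ of its values in that ball satisfies
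$$|T_1|\ge\frac{9}{16\chi}\ge(pn)^{m/2}(\log d)^{-O(m)}.$$

*Separated sums.* Let $U$ have columns $\mathbf u_{n+1},\dots,\mathbf u_{2n}$. As in Tao and Vu (2006), write $\det UU^\top=\prod_i\Delta_i^2$, where $\Delta_i$ is the distance from row $i$ to the span of the earlier rows. Each entry has variance at least $2p/L$. Conditionally on the earlier rows,
$$\mathbb E\Delta_i^2\ge\frac{2p}{L}(n-m)\ge\frac{pn}{L}\ge\frac{\log^2d}{3}.$$

A convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $u$ with probability at most $4e^{-u^2/16}$ (Talagrand, 1995). The median of $\Delta_i$ is therefore at least $\sqrt{pn/L}-C$, and with high probability all $\Delta_i^2\ge pn/(4L)$.

The zonotope $Z=U[0,1]^n$ has volume $\sum_{|I|=m}|\det U_I|$, where $U_I$ consists of the columns in $I$ (Shephard, 1974). Hadamard's inequality gives $|\det U_I|\le w^{m/2}$. By Cauchy–Binet,
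$$\operatorname{vol}Z\ge\frac{\det UU^\top}{w^{m/2}}\ge\Big(\frac{pn}{4L\sqrt w}\Big)^m.$$

Independent random rounding of the coefficients shows that each point of $Z$ is within $\rho$ of a subset sum. Let $T_2$ be a maximal set of subset sums with pairwise distances above $2\rho$. Balls of radius $3\rho$ around $T_2$ cover $Z$, so
$$|T_2|\ge\frac{\operatorname{vol}Z}{(C\rho/\sqrt m)^m}\ge(n/m)^{m/2}(\log d)^{-O(m)}.$$

Since $T_1$ has diameter at most $2\rho$, we have $|T_1+T_2|=|T_1||T_2|$, which gives the claim. ∎

**Proof of Theorem 2.** If $m\le d/\log^5d$, Lemma 9 with $p=1$ gives $\log|\mathcal S_{\mathbf A}|\ge(1-o(1))\frac m2R_0\ge(1-o(1))F$.

Otherwise $d\le m^2$ and $R_0=\log m+O(\log\log m)$. Put $g=R_0^{1/3}$, and let $n\le d$ be the last index with $R_{n-1}\ge g^2$. For $j\le n$ set
$$k_j=\min\{\tau_j,\ \lfloor2^{R_{j-1}-g}\rfloor\}.$$
For large $d$ these integers are nonincreasing and lie in $[2,m]$. They satisfy $(1-2/g)x_j\le\log k_j\le x_j$.

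Let $L=1+\ln m$. Every category in $[k_j]$ has probability at least $1/(Lk_j)$, so (4) gives the probability hypothesis of Lemma 8. Furthermore,
$$\sum_{j\le t}\log k_j\le\frac m2(R_0-R_{t-1})+R_0\le\frac m2\Big(R_0-g-\log k_t+\frac{2R_0}{m}\Big).$$
This implies (5), because $g/\log\log m\to\infty$. With high probability, therefore,
$$\log|\mathcal S_{\mathbf A}|\ge(1-2/g)\sum_{j\le n}x_j-1.$$

If $n=d$, the sum equals $F$. If $n<d$, then $R_n<g^2$, so the sum is at least $\frac m2(R_0-g^2)\ge(1-o(1))F$. Since $F\to\infty$, the theorem follows. ∎

## C Necessity of Zipf's Law

**Proof of Theorem 4(a).** Call a variable *rich* if it has at least $d^\alpha$ categories of frequency at least $d^{-\alpha'}$. If the claim fails, then along a sequence $d\to\infty$ there are dictionaries with $o(d)$ rich variables and $\log|\mathcal S_{\mathbf A}|\ge F-o(d\log d)$.

Case 2 of Appendix A applies, with $2^{o(d\log d)}$ cells. Fix a cell whose image has log-size at least $F-o(d\log d)$. Since $F=\frac m2(R_0-R_t)+\sum_{j>t}x_j$, inequality (3) gives, uniformly in $0\le t\le d$,
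$$\frac m2(y_t-R_t)\le\sum_{j>t}(y_j-x_j)+o(d\log d).\tag{6}$$

Let $e_t=\max\{y_t-x_t,0\}$. If $e_t>0$, then $x_t=R_{t-1}\ge R_t$. Thus (6) implies $e_t\le\frac2m\sum_{j>t}e_j+o(\log d)$ for all $t\ge1$. Backward induction yields
$$\max_te_t\le(1+2/m)^d\,o(\log d)=o(\log d).$$
The case $t=0$ of (6) says $\sum_j(x_j-y_j)\le o(d\log d)$. Together these give
$$\sum_j|y_j-x_j|=o(d\log d).\tag{7}$$

Fix $\alpha<\alpha_1<\alpha_2<\alpha'$. By the limiting equation in the proof of Corollary 3, there are $\Omega(d)$ indices $t$ for which both $x_t$ and $R_t$ lie in $[\alpha_1\log d,\alpha_2\log d]$. By (7), one of them has $y_t\ge\alpha\log d$.

In this cell, the $t$ variables with the largest $y$-values use only ranks at least $d^\alpha$. Unless the variable is rich, those categories have weight below $md^{-\alpha'}$. The rich variables have $2^{o(d\log d)}$ joint choices. Lemma 7 and (7) now give
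$$\begin{aligned}\log|\phi_{\mathbf A}(\text{cell})|&\le\frac m2(R_0-\alpha'\log d)+\sum_{j>t}x_j+o(d\log d)\\&\le F-\frac m2(\alpha'-\alpha_2)\log d+o(d\log d).\end{aligned}$$
This contradicts the choice of the cell. ∎

**Proof of Theorem 4(b).** Monotonicity gives $\pi(k)\le1/k$. Suppose that $\pi(\lceil d^\alpha\rceil)\le d^{-\alpha''}$ along a subsequence, for some $\alpha''>\alpha$. Choose $\alpha<\alpha'<\min\{\alpha'',b\}$.

The threshold $md^{-\alpha'}$ grows polynomially, and there are only $dq=d^{O(1)}$ variable–category pairs. By the Chernoff bound, with high probability no category $c\ge\lceil d^\alpha\rceil$ has frequency at least $d^{-\alpha'}$ in any variable. Then no variable is rich, contradicting (a). ∎

## D Naïve and Diverse Random Dictionaries

**Proof of Theorem 5.** Write $\bar q=\min\{q,m\}$. We treat the naïve dictionary as the case in which every row has $\theta=(1/q,\dots,1/q)$.

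For $\theta$ uniform on the simplex and $c\ne c'$,
$$\Pr(\theta_c>u)=(1-u)_+^{q-1},\qquad\Pr(\min\{\theta_c,\theta_{c'}\}\le u)=1-(1-2u)_+^{q-1}\le2qu.\tag{8}$$
By a union bound, with high probability all rows and categories satisfy
$$\theta_c\le6\ln(qd)/q=O(\log d/\bar q).\tag{9}$$
Conditionally on the row distributions, all entries are independent.

*Upper bound.* Assume (9). For each pair $(i,j)$, apply the Chernoff bound to the number of other rows whose $j$th entry equals $a_{ij}$. With high probability every category has weight $O(m\log d/\bar q)$. Since $d/\sqrt{m\bar q}\ge1/\log d$, Lemma 7 gives
$$\log|\mathcal S_{\mathbf A}|\le m\log(d/\sqrt{m\bar q})+O(m\log\log d).$$
The bound $d\log q$ is immediate.

*Lower bound for $m>d/\log^5d$.* Here $m\log(d/\sqrt{m\bar q})=\frac m2\log(m/\bar q)+O(m\log\log d)$. There is nothing to prove unless $8q\log^3m<m$, so assume this.

By (8), $\min\{\theta_c,\theta_{c'}\}$ stochastically dominates a uniform variable on $[0,1/(2q)]$. Take two inputs differing exactly on $J$, and put $h=|J|/(2q)$. Apply (4) given $\theta$, and then convexity of $u\mapsto(1+u)^{-1/2}$ to the average over $J$. A diverse row is equidistant from the inputs with probability at most
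$$\int_0^1(1+hu)^{-1/2}du=\frac2{1+\sqrt{1+h}}\le\Big(1+\frac{|J|}{8q}\Big)^{-1/2}.$$
For a naïve row, this final bound follows directly from (4). Now apply Lemma 8 with $L=8$, $k_j=q$ and
$$n=\min\Big\{d,\ \Big\lfloor\frac{m}{2\log q}\log\frac{m}{8q\log^3m}\Big\rfloor\Big\}.$$
It gives $\log|\mathcal S_{\mathbf A}|\ge n\log q-1$, as required. The case $n=0$ is trivial.

*Lower bound for $m\le d/\log^5d$ and $q\le\frac m2\log^2d$.* Delete the rows with $\min\{\theta_1,\theta_2\}<1/(q\log d)$. This cannot increase the cardinality. By (8) and Markov's inequality, with high probability $m'\ge m(1-\log\log d/\log d)$ rows remain.

Condition on the row distributions. By (9), Lemma 9 applies to the remaining rows with $p=1/\min\{q,m'\}$. Replacing $m'$ by $m$ in its conclusion costs $O(m\log\log d)$.

*Lower bound for $m\le d/\log^5d$ and $q>\frac m2\log^2d$.* Now (9) gives $\theta_c\le1/(2m)$ for large $d$, and every variable has an unused category. Form $m$ disjoint groups of $\lfloor d/m\rfloor$ variables.

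For a variable $j$ in group $i$, the category $a_{ij}$ occurs in no other row with conditional probability at least $1/2$. These events are conditionally independent. By Hoeffding's inequality, with high probability every group has at least $d/(4m)$ such variables. Each can contribute either the zero vector or the $i$th unit vector. Hence $|\mathcal S_{\mathbf A}|\ge(d/(4m))^m$. ∎

## E Regret Bounds

**Proof of Corollary 6.** Part (a) follows by inserting Theorem 1 into the bound of Srinivas et al. recalled in Section 2.

For (b), let $N=|\mathcal S_{\mathbf A}|$. By Theorem 2, with high probability $N\ge2^{4F/5}$, and hence $T\le N^{1/4}$. As the lengthscales tend to zero, the covariance matrix on $\mathcal S_{\mathbf A}$ tends to the identity. For sufficiently short lengthscales we can therefore write $f=f_1+f_2$, with independent centered Gaussian parts. The values of $f_1$ are i.i.d. with variance $0.99$, and those of $f_2$ have variance $0.01$.

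For large $N$,
$$\mathbb E\max f\ge\mathbb E\max f_1\ge0.9\sqrt{2\ln N},\qquad\mathbb E\max f_2\le0.1\sqrt{2\ln N}.$$
Each newly queried embedded point has a fresh independent value of $f_1$. The expected value of $f_1$ at any of the first $T$ queries is thus at most $\sqrt{2\ln T}\le0.5\sqrt{2\ln N}$.

The expected cumulative regret is therefore at least $0.3\,T\sqrt{2\ln N}$. Hadamard's inequality gives $\gamma_T\le T\log(1+\sigma^{-2})$, so this is $\Omega(\sqrt{T\gamma_TF})$. ∎
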